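# The least order of an exterior model for elliptic eigenvalue problems from families of coupled systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed exterior system is coupled through an interface to arbitrary interior systems with nonnegative stiffness and mass. The exterior is a symmetric scalar elliptic operator with bounded measurable coefficients on a Lipschitz domain in $\mathbb R^d$, $d\ge2$, or its linear finite element discretisation on a quasi-uniform mesh of size $h$. We determine how many unknowns, besides those on the interface, a reduced exterior model needs to give all eigenvalues in $(0,\Lambda]$ of every coupled system with relative error $\varepsilon$. For $\Lambda\ge1$ and small $\varepsilon\ge C\Lambda^2h^4$, this number has the exact order $\Lambda^{d/2}+(\Lambda^2/\varepsilon)^{(d-1)/4}$. The lower bound covers all models with symmetric positive definite stiffness and nonnegative mass, whether or not they come from a projection. The upper bound is attained by a compressed form of the condensed pole interpolation method of Hannukainen, Malinen and Ojalammi. For the undiscretised Laplacian in a duct, or in a smooth domain with a closed interface, the two bounds agree asymptotically as $\varepsilon\to0$, uniformly in $\Lambda\ge1$, and the constants are explicit.

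## 1. Introduction

When one part of a vibrating system is changed many times and the rest stays fixed, it pays to replace the fixed part by a small model. Hannukainen, Malinen and Ojalammi [13] meet this situation in speech acoustics, where many vocal tract shapes (the *interior systems*) open into the same air volume (the *exterior system*). Discretisation gives the eigenvalue problems

$$
\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}\begin{bmatrix}\boldsymbol x_1\\ \boldsymbol x_2\end{bmatrix}
=\lambda\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}\begin{bmatrix}\boldsymbol x_1\\ \boldsymbol x_2\end{bmatrix},\qquad 0<\lambda\le\Lambda, \tag{1.1}
$$

in which $\boldsymbol x_1$ contains the interior unknowns and the $n_\Gamma$ unknowns on the interface $\Gamma$.

Their *condensed pole interpolation* (CPI) method restricts $\boldsymbol x_2$ to the span of the exterior eigenvectors below $\gamma\Lambda$ and of resolvent samples at $N$ Chebyshev points. For $\gamma>5/4$ they prove exponential convergence in $N$. However, each point adds a block of vectors whose size is comparable to $n_\Gamma$, and $n_\Gamma$ grows under mesh refinement. Singular value decomposition (SVD) is used in [13] to discard vectors, but the number that must remain is not estimated.

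In this article we find that number for scalar elliptic exterior systems, and we show that no other symmetric stiffness and mass model does essentially better. The *order* of an exterior model is the number of its unknowns off the interface. Let $n_*$ be the least order for which the relative errors of all eigenvalues in $(0,\Lambda]$ lie in $[-\varepsilon_-,\varepsilon_+]$ for every interior system, and put $\varepsilon=\varepsilon_-+\varepsilon_+$. We prove that

$$
n_*\asymp\Lambda^{d/2}+\left(\Lambda^2/\varepsilon\right)^{(d-1)/4} \tag{1.2}
$$

for $\Lambda\ge1$ and small $\varepsilon$, on any bounded Lipschitz domain and for any uniformly elliptic measurable coefficients (Theorem 6.1). For linear elements on a quasi-uniform mesh the constants are independent of $h$, and the lower bound requires $\varepsilon\ge C\Lambda^2h^4$. In particular, if $\Lambda$ is fixed and $\varepsilon\asymp h^2$, then the least order is comparable to $\sqrt{n_\Gamma}$.

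For the undiscretised Laplacian in a duct, or in a smooth domain $\Omega_2$ with a closed interface, we obtain

$$
n_*=(1+o(1))\left[\frac{\omega_d|\Omega_2|}{(2\pi)^d}\Lambda^{d/2}+\frac{\omega_{d-1}|\Gamma|}{(2\pi)^{d-1}}\left(\frac{\Lambda^2}{32\,\varepsilon}\right)^{(d-1)/4}\right] \tag{1.3}
$$

as $\varepsilon\to0$, uniformly in $\Lambda\ge1$ (Theorem 7.1). Here $\omega_d$ is the volume of the unit ball in $\mathbb R^d$. When $\varepsilon_-=0$, the optimum is attained asymptotically by subspaces of the CPI space, with $\gamma$ approaching $1$.

The classical exterior model is component mode synthesis (CMS) [10]. Upper bounds for its error, and for that of its multilevel form [5], are given in [7, 11]. Optimal selection among the exterior eigenmodes is studied in [3]. Enrichment by further terms of the resolvent expansion is analysed in [15] and, more recently, in [16]. A variant of CPI with overlapping subdomains is treated in [14]. By (1.2), the best error of a model of order $n$ decays like $n^{-4/(d-1)}$ for fixed $\Lambda$ and $h=0$. We show that CMS in a duct is no better than $n^{-3/d}$.

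Optimal local spaces for static problems are constructed from singular vectors in [2, 19], where a buffer region produces very fast decay. Kolmogorov widths for Bloch eigenvalue problems are studied in [20]. In the present problem there is no buffer, the interior is not described by finitely many parameters, and the competing models need not be subspaces. We know of no earlier lower bound that matches (1.2). Our proof is based on counting eigenvalues. Its main step shows that the unknowns which reproduce the exterior resonances cannot also supply the interface term, so that the two terms in (1.3) add.

Section 2 fixes the setting, and Section 3 estimates the singular values of the coupling between the interface and the exterior. The compressed method is analysed in Section 4 and the lower bound is proved in Section 5. The two are combined in Section 6. Section 7 treats model problems, including a family of acoustic cavities.

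## 2. Background

### 2.1. The exterior system

Let $\Omega_2\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Gamma$ and $\Gamma_D$ be disjoint, nonempty, relatively open parts of $\partial\Omega_2$. Put

$$
a(u,v)=\int_{\Omega_2}\mathsf A\nabla u\cdot\nabla v,\qquad m(u,v)=\int_{\Omega_2}\rho\,uv,
$$

where the symmetric matrix $\mathsf A$ and the scalar $\rho$ are measurable, bounded and uniformly positive. We treat two cases together.

- For $h=0$, the space $\mathcal V$ consists of the real functions in $H^1(\Omega_2)$ that vanish on $\Gamma_D$.
- For $0<h\le1$, it is the piecewise linear subspace on a shape regular, quasi-uniform simplicial mesh of maximal diameter $h$ that resolves $\Omega_2$, $\Gamma$ and $\Gamma_D$.

The positive constants $c,C$ depend only on the geometry, the coefficient bounds and the mesh regularity. Further dependence is shown by subscripts.

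We give $\mathcal V$ the inner product $\langle\cdot,\cdot\rangle=a$ with norm $\|\cdot\|$, and write $\|u\|_0^2=m(u,u)$. A form written with one argument is the associated quadratic form. Split

$$
\mathcal V=\mathcal G\oplus\mathcal H,\qquad \mathcal H=\{v\in\mathcal V: v|_\Gamma=0\},\qquad \mathcal G=\mathcal H^\perp .
$$

Thus $\mathcal G$ consists of the static extensions of interface values. For $h>0$ we have $n_\Gamma=\dim\mathcal G\le Ch^{1-d}$.

Let $(\mu_k,v_k)$ be the eigenpairs of $(a,m)$ on $\mathcal H$, with the $\mu_k$ nondecreasing and the $v_k$ orthonormal for $m$. Set

$$
K(t)=\#\{k:\mu_k\le t\},\qquad P_tu=\sum_{\mu_k\le t}m(u,v_k)v_k .
$$

Comparison with the Neumann Laplacian, and testing with disjointly supported bumps, give the standard bounds

$$
K(t)\le Ct^{d/2}\quad(t>0),\qquad K(t)\ge ct^{d/2}\quad(C\le t\le ch^{-2}). \tag{2.1}
$$

Define the compact operator $T:\mathcal H\to\mathcal H$ and the compact *coupling operator* $B:\mathcal G\to\mathcal H$ by

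$$
\langle Tu,v\rangle=m(u,v),\qquad \langle Bg,v\rangle=m(g,v)\qquad\text{for all }v\in\mathcal H.
$$

With $g_k=m(g,v_k)$ we have

$$
\|T^pBg\|^2=\sum_k\mu_k^{-2p-1}g_k^2,\qquad p=0,1,\dots \tag{2.2}
$$

Up to the low modes, the operators $T^pB$ are the residual mode blocks of higher order CMS [16]. We write $\nu(L,t)$ for the number of singular values of $L$ that exceed $t$, and $J(t)=\nu(B,t)$.

### 2.2. Interior systems and exterior models

An *interior system* consists of a real vector space $\mathcal V_1$, a linear map $\tau:\mathcal V_1\to\mathcal G$, and nonnegative symmetric forms $a_1,m_1$ on $\mathcal V_1$. We require that $\mathcal V_1$ is a Hilbert space with squared norm $a_1(u)+\|\tau u\|^2$, and that $m_1$ is compact. The coupled system has the forms

$$
\mathcal A(u,v)=a_1(u)+a(\tau u+v),\qquad \mathcal M(u,v)=m_1(u)+m(\tau u+v)
$$

on $\mathcal V_1\oplus\mathcal H$. Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$, and a finite list is continued by $+\infty$. With $g=\tau u$,

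$$
(\mathcal A-\lambda\mathcal M)(u,v)=(\mathcal A-\lambda\mathcal M)(u,0)-2\lambda\langle Bg,v\rangle+\langle(I-\lambda T)v,v\rangle . \tag{2.3}
$$

An *exterior model of order $n$* is a pair of bounded symmetric forms $\hat a,\hat m$ on $\mathcal G\oplus\mathbb R^n$, where $\hat a$ is coercive and $\hat m$ is nonnegative and compact. Coupling it to an interior system gives the quadratic forms $a_1(u)+\hat a(\tau u,w)$ and $m_1(u)+\hat m(\tau u,w)$, with eigenvalues $\hat\lambda_j$.

A *Ritz model* is obtained by evaluating $a$ and $m$ at $g+Fg+w$. Here $F:\mathcal G\to\mathcal H$ is bounded and $w$ ranges over an $n$-dimensional space $W\subset\mathcal H$. CMS is the case $F=0$, $W=\operatorname{span}\{v_1,\dots,v_n\}$. Restricting $\boldsymbol x_2$ in (1.1) to a subspace $V_2$ gives a Ritz model of order $\dim V_2$.

Throughout, $\Lambda\ge1$, $\varepsilon_\pm\ge0$ and $0<\varepsilon=\varepsilon_-+\varepsilon_+\le1/2$.

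**Definition 2.1.** A model is *accurate* if, for every interior system,

$$
(1-\varepsilon_-)\lambda_j\le\hat\lambda_j\le(1+\varepsilon_+)\lambda_j\qquad\text{whenever }\lambda_j\le\Lambda .
$$

The least order of an accurate model is denoted by $n_*$. We also put

$$
Y=\Lambda^{d/2}+(\Lambda^2/\varepsilon)^{(d-1)/4}.
$$

**Remark 2.2.** Section 5 uses finite-dimensional interior systems that confine $g$ to a subspace of $\mathcal G$. For $h>0$, this constraint can be replaced by a penalty term in $a_1$. As the penalty grows, the exact and the model eigenvalues increase to the constrained ones. The lower bound therefore remains valid if accuracy is required only for assembled positive definite matrix problems (1.1).

### 2.3. Inequalities near the boundary

Let $\zeta(x)=\operatorname{dist}(x,\partial\Omega_2)$ and $\Omega(t)=\{x\in\Omega_2:\zeta(x)<t\}$. Integration of $\nabla(u^2)$ in Lipschitz coordinates gives

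$$
\|u\|_{L^2(\Gamma)}^2\le C\|u\|_0\|u\|,\qquad \|u\|_{L^2(\Omega(t))}^2\le Ct\|u\|_0\|u\| . \tag{2.4}
$$

For $0<s\le\min\{t,1\}$ there is a closed subspace of $\mathcal V$ of codimension at most $Cts^{-d}$ on which

$$
\|u\|_{L^2(\Omega(t))}\le Cs\|u\| . \tag{2.5}
$$

To see this, apply a bounded extension operator into $H^1(\mathbb R^d)$. Require zero mean on each grid cube of side $s$ that meets $\Omega(t)$, and use the Poincaré inequality on those cubes.

For a Lipschitz function $\varphi$, let $[\varphi]u$ be $\varphi u$ if $h=0$, and the nodal interpolant of $\varphi u$ if $h>0$. This operation preserves $\mathcal V$ and $\mathcal H$, and $[\varphi][\psi]=[\varphi\psi]$. On an element $\triangle$ containing a point $x_0$, equivalence of norms shows that $e=[\varphi]u-\varphi(x_0)u$ satisfies

$$
h^{-1}\|e\|_{L^2(\triangle)}+\|\nabla e\|_{L^2(\triangle)}\le C\|\nabla\varphi\|_{L^\infty(\triangle)}\|u\|_{L^2(\triangle)} . \tag{2.6}
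$$

## 3. Singular values of the coupling operator

We show that the singular values of $T^pB$ decay at a rate governed by the dimension of the boundary. Estimates of this kind are classical for singular Green operators and resolvent differences under smoothness assumptions; see [4, 12]. We need a proof that allows measurable coefficients and is uniform in $h$. It uses the exponential weights of Combes–Thomas and Agmon [9, 1].

### 3.1. Localisation at one length scale

Fix $\delta\in(0,1]$ with $\delta\ge h$. Put $b=a+\delta^{-2}m$ and $\|u\|_b^2=b(u)$. Define $R:\mathcal V\to\mathcal H$ by $b(Rf,v)=\delta^{-2}m(f,v)$ for $v\in\mathcal H$. Then

$$
m(Rf,v_k)=(1+\delta^2\mu_k)^{-1}m(f,v_k). \tag{3.1}
$$

For $|\alpha|\le1$ let $E_\alpha=[e^{\alpha\zeta/\delta}]$. This operator does not change boundary values. If $h>0$, the weight varies by a bounded factor on each element, so $E_\alpha f$ and $e^{\alpha\zeta/\delta}f$ have comparable $L^2$ norms there. Moreover,

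$$
|b(E_{-\alpha}u,E_\alpha v)-b(u,v)|\le C|\alpha|\,\|u\|_b\|v\|_b . \tag{3.2}
$$

For $h=0$ this is the product rule. For $h>0$ it follows from (2.6) on each element, because the factors $e^{\pm\alpha\zeta(x_0)/\delta}$ cancel. Fix $\alpha_0\in(0,1]$ such that $C\alpha_0\le1/2$ in (3.2).

**Lemma 3.1.** *For $0\le\alpha\le\alpha_0$ and $f\in\mathcal V$,*

$$
\|E_\alpha Rf\|_b\le C\delta^{-1}\|e^{\alpha\zeta/\delta}f\|_0 . \tag{3.3}
$$

*There is also a closed subspace $\mathcal G_\delta\subset\mathcal G$ of codimension at most $C\delta^{1-d}$ on which*

$$
\|g-P_{\delta^{-2}}g\|_0\le C\delta\|g\|,\qquad \|E_{\alpha_0}(g-Rg)\|_b\le C\|g\| . \tag{3.4}
$$

*Proof.* For $z=E_\alpha Rf$, (3.2) gives

$$
\tfrac12\|z\|_b^2\le b(Rf,E_\alpha z)=\delta^{-2}m(f,E_\alpha z)\le C\delta^{-1}\|e^{\alpha\zeta/\delta}f\|_0\|z\|_b .
$$

This proves (3.3).

Define $\mathcal G_\delta$ by (2.5) with $s=\delta$ and $t=2\delta$. For $g\in\mathcal G_\delta$, the function $w=[(1-\zeta/\delta)_+]g$ vanishes outside $\Omega(2\delta)$, and $g-w\in\mathcal H$. By the product rule or (2.6),

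$$
\|w\|_b\le C\big(\|g\|+\delta^{-1}\|g\|_{L^2(\Omega(2\delta))}\big)\le C\|g\|.
$$

Hence $\|g-P_{\delta^{-2}}g\|_0\le\|w\|_0+\delta\|g-w\|\le C\delta\|g\|$.

Next, $g-Rg$ is $b$-orthogonal to $\mathcal H$. Put $z=E_{\alpha_0}(g-Rg)$. Since $E_{\alpha_0}(z-w)\in\mathcal H$,

$$
\tfrac12\|z\|_b^2\le b(E_{-\alpha_0}z,E_{\alpha_0}z)=b(E_{-\alpha_0}z,E_{\alpha_0}w)\le\tfrac32\|z\|_b\|w\|_b .
$$

This gives the second bound in (3.4). ∎

**Lemma 3.2.** *For every integer $q\ge1$ and every $t\ge1$ there is a closed subspace of $\mathcal G$ of codimension at most $C_qt^{d+1}\delta^{1-d}$ on which*

$$
\sum_{1<\delta^2\mu_k\le4}g_k^2\le C_q\,\delta^2t^{-2q}\|g\|^2 .
$$

*Proof.* For $0\le i\le q$ put $z_i=E_{(1-i/q)\alpha_0}R^i(g-Rg)$. These are bounded linear functions of $g$. Require $g\in\mathcal G_\delta$. Require also that $z_0,\dots,z_{q-1}$ lie in the subspace of (2.5) for the layer $\Omega(t\delta)$ and $s=\delta/t$. The total number of conditions is at most $C_qt^{d+1}\delta^{1-d}$.

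Use (3.3), and split the norm between $\Omega(t\delta)$ and its complement:

$$
\|z_{i+1}\|_b\le C\delta^{-1}\|e^{-\alpha_0\zeta/(q\delta)}z_i\|_0\le C\big(t^{-1}+e^{-\alpha_0t/q}\big)\|z_i\|_b\le C_qt^{-1}\|z_i\|_b .
$$

By (3.4), $\|z_q\|_0\le C_q\delta t^{-q}\|g\|$. Finally, (3.1) gives $m(z_q,v_k)=\delta^2\mu_k(1+\delta^2\mu_k)^{-q-1}g_k$, and the claim follows from Bessel's inequality. ∎

### 3.2. Upper and lower estimates

**Proposition 3.3.** *For every integer $p\ge0$ and every $0<\delta\le1$ there is a closed subspace of $\mathcal G$ of codimension at most $C_p\delta^{1-d}$ on which*

$$
\|g\|_0\le C_p\delta\|g\|,\qquad \|T^pBg\|\le C_p\delta^{2p+2}\|g\| .
$$

*Consequently,*

$$
\nu(T^pB,t)\le C_p\,t^{-(d-1)/(2p+2)}\qquad\text{for all }t>0. \tag{3.5}
$$

*Proof.* We may assume $\delta=2^{-l}$ with an integer $l\ge0$. If $\delta<h$, the zero subspace has the required codimension. Otherwise impose the following conditions:

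1. $g\in\mathcal G_\delta$;
2. $g_k=0$ whenever $\mu_k\le1$;
3. for each $0\le i<l$, the conditions of Lemma 3.2 at scale $2^{-i}$, with $t=2^{(l-i)/(2d+2)}$ and $q=(d+1)(4p+5)$.

Since $d\ge2$, their number is at most

$$
C\delta^{1-d}+C_p\sum_{i<l}2^{(l-i)/2}\,2^{i(d-1)}\le C_p\delta^{1-d}.
$$

For $\ell\in\{0,2p+1\}$ they give

$$
\sum_{\mu_k\le\delta^{-2}}\mu_k^{-\ell}g_k^2\le C_p\sum_{i<l}2^{-i(2\ell+2)}\,2^{-(l-i)(4p+5)}\|g\|^2\le C_p\delta^{2\ell+2}\|g\|^2 .
$$

The remaining part of $g$ is controlled by the first bound in (3.4). Together with (2.2), this proves both inequalities. The min–max principle and $\|T^pB\|\le C_p$ give (3.5). ∎

**Proposition 3.4.** *If $t>0$ and $Ch^2\le t\le c$, then $J(t)\ge ct^{-(d-1)/2}$.*

*Proof.* Let $\delta$ be small and $h\le c_0\delta$, where $c_0\le1/4$ is fixed below. Choose at least $c\delta^{1-d}$ points $y\in\Gamma$ whose balls of radius $2\delta$ are disjoint and meet $\partial\Omega_2$ only in $\Gamma$. Take the bumps $(1-|x-y|/\delta)_+$, interpolated at the nodes if $h>0$. Every linear combination $u$ of them satisfies $\|u\|^2\le C\delta^{-1}\|u\|^2_{L^2(\Gamma)}$.

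The orthogonal projection $g$ of $u$ onto $\mathcal G$ has the same trace and no larger energy. By (2.4), we obtain a subspace of $\mathcal G$ of dimension at least $c\delta^{1-d}$ on which

$$
\|g\|\le C\delta^{-1}\|g\|_0 .
$$

For such $g$ put $w=[(1-\zeta/(c_0\delta))_+]g$ and $v=g-w\in\mathcal H$. By (2.4), $\|w\|_0^2\le Cc_0\|g\|_0^2$. Fix $c_0$ so small that $\|w\|_0\le\frac12\|g\|_0$. Then $m(g,v)\ge\frac12\|g\|_0^2$ and $\|v\|\le C\delta^{-1}\|g\|_0$. Therefore

$$
\|Bg\|\ge c\delta\|g\|_0\ge c\delta^2\|g\| .
$$

It remains to take for $\delta$ a sufficiently large multiple of $\sqrt t$. ∎

## 4. Compressed pole interpolation

### 4.1. Outline of the method

Fix $0<\eta\le1/2$. Put $\gamma=1+\eta$, $P=P_{\gamma\Lambda}$ and $B_\perp=(I-P)B$. For $0\le\lambda\le\Lambda$, the operator $I-\lambda T$ is positive definite on $(I-P)\mathcal H$, and its inverse there has norm at most $2/\eta$. The exterior response with the low poles removed is

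$$
X(\lambda)=\lambda(I-\lambda T)^{-1}B_\perp=\lambda B_\perp+\lambda^2(I-\lambda T)^{-1}TB_\perp . \tag{4.1}
$$

Let $\chi_p$ be the Chebyshev polynomial of degree $p$ transplanted to $[0,\Lambda]$, so that $|\chi_p|\le1$ there. Let $N\ge2$ be the least integer with

$$
2\eta^{-1}\Lambda\gamma^{1-N}\|B\|\le\eta\sqrt\varepsilon/8 . \tag{4.2}
$$

Then $N\le C_\eta\log(\Lambda/\varepsilon)$. The model is built in four steps.

1. Compute the exterior eigenpairs with $\mu_k\le\gamma\Lambda$, and the samples $X(\xi_i)$ at the zeros $\xi_1,\dots,\xi_N$ of $\chi_N$.
2. Form the coefficients of the interpolating polynomial $\sum_{p<N}\chi_p(\lambda)X_p$, namely
$$
X_0=\frac1N\sum_iX(\xi_i),\qquad X_p=\frac2N\sum_i\chi_p(\xi_i)X(\xi_i)\quad(p\ge1).
$$
3. For $p\ge1$, truncate the SVD of $X_p$, taken in the energy norms, to obtain $\tilde X_p$. Retain the singular values above $(1-\eta/2)\sqrt\varepsilon$ for $p=1$, and above $\eta\sqrt\varepsilon/(8N)$ for $p\ge2$.
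4. Form the Ritz model with $F=X_0$ and $W=\operatorname{range}P+\sum_{p\ge1}\operatorname{range}\tilde X_p$. Multiply its stiffness form by $1-\varepsilon_-$.

Step 1 is the sampling step of CPI. For $h>0$, the function $g+X(\xi_i)g$ solves the exterior equation at $\xi_i$ modulo the low modes, so it lies in the CPI space of [13]. Since $\sum_i\chi_p(\xi_i)=0$ for $1\le p<N$, the trial space of Step 4 is a subspace of that space.

The coefficient $X_0$ only modifies the interface basis functions, and it costs no unknowns. This resembles the use of quasi-static constraint modes in [18].

### 4.2. Bound for the error and the order

**Lemma 4.1.** *Let $\tilde X(\lambda)=X_0+\sum_{1\le p<N}\chi_p(\lambda)\tilde X_p$. Then*

$$
\|X(\lambda)-\tilde X(\lambda)\|\le(1-\eta/4)\sqrt\varepsilon\qquad\text{for }0\le\lambda\le\Lambda .
$$

*Proof.* On an eigenvector with eigenvalue $\mu>\gamma\Lambda$, the operator $\lambda(I-\lambda T)^{-1}$ multiplies by $\mu^2/(\mu-\lambda)-\mu$. The interpolation error of this function is

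$$
\frac{\mu^2}{\mu-\lambda}\,\frac{\chi_N(\lambda)}{\chi_N(\mu)} .
$$

Since $\chi_N(\mu)\ge(2\mu/\Lambda-1)^N\ge(\mu/\Lambda)^N$, its modulus is at most $2\eta^{-1}\Lambda\gamma^{1-N}$. By (4.2), interpolation contributes at most $\eta\sqrt\varepsilon/8$. The truncations contribute at most $(1-\eta/2)\sqrt\varepsilon+\eta\sqrt\varepsilon/8$. ∎

**Theorem 4.2.** *Make the assumptions of Section 2. For each $\eta\in(0,1/2]$ there is $\varepsilon_\eta>0$, independent of $\Lambda$ and $h$, with the following property. If $\varepsilon\le\varepsilon_\eta$, then the model above is accurate and its order satisfies*

$$
n\le K\big((1+\eta)\Lambda\big)+J\big(2(1-\eta)\sqrt\varepsilon/\Lambda\big)+\eta Y .
$$

No spectral gap or simplicity of the eigenvalues is assumed.

*Proof. Accuracy.* Fix an interior system and $\lambda=\lambda_j\le\Lambda$. Let $U$ be the span of the first $j$ eigenvectors, so that $Q=\mathcal A-\lambda\mathcal M\le0$ on $U$. For $(u,v)\in U$ put

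$$
g=\tau u,\qquad \tilde v=Pv+\tilde X(\lambda)g .
$$

The pair $(u,\tilde v)$ belongs to the trial space. The map $(u,v)\mapsto(u,\tilde v)$ is injective on $U$, because $Q(0,v)>0$ when $Pv=0$ and $v\ne0$.

For fixed $u$ and $Pv$, (2.3) is minimised at $(I-P)v=X(\lambda)g$. Completing the square and using Lemma 4.1, we get

$$
Q(u,\tilde v)\le Q(u,v)+\|(X(\lambda)-\tilde X(\lambda))g\|^2\le\varepsilon'\|g\|^2,\qquad \varepsilon'=(1-\eta/4)\varepsilon .
$$

Since $\|g\|^2\le a(g+\tilde v)$, this gives

$$
a_1(u)+(1-\varepsilon')\,a(g+\tilde v)\le\lambda\,\mathcal M(u,\tilde v).
$$

For $\varepsilon\le\eta/4$ we have $\varepsilon'(1+\varepsilon_+)\le\varepsilon$, which is equivalent to $1-\varepsilon_-\le(1+\varepsilon_+)(1-\varepsilon')$. The min–max principle now gives $\hat\lambda_j\le(1+\varepsilon_+)\lambda_j$.

On the trial space the coupled model stiffness is at least $(1-\varepsilon_-)\mathcal A$. Hence $\hat\lambda_j\ge(1-\varepsilon_-)\lambda_j$.

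*Order.* Interpolation reproduces the linear term $\lambda B_\perp=\frac\Lambda2(1+\chi_1(\lambda))B_\perp$ of (4.1). Therefore

$$
X_1=\tfrac\Lambda2B_\perp+D_1TB,\qquad X_p=D_pTB\quad(p\ge2),\qquad\text{with }\|D_p\|\le4\Lambda^2/\eta .
$$

Use $\nu(L+L',t+t')\le\nu(L,t)+\nu(L',t')$ for $X_1$, and (3.5) for $TB$. This yields

$$
\sum_{p\ge1}\operatorname{rank}\tilde X_p\le J\big(2(1-\eta)\sqrt\varepsilon/\Lambda\big)+C_\eta N\big(N\Lambda^2/\sqrt\varepsilon\big)^{(d-1)/4}.
$$

The geometric mean of the two terms of $Y$, with weights $1/4$ and $3/4$, gives

$$
Y\ge\Lambda^{(d-1)/2+1/8}\,\varepsilon^{-3(d-1)/16}.
$$

The last term in the rank bound is thus at most $C_\eta(\log(\Lambda/\varepsilon))^{(d+3)/4}(\varepsilon/\Lambda)^{1/16}\,Y$. This is below $\eta Y$ for small $\varepsilon$, uniformly in $\Lambda\ge1$. ∎

**Remark 4.3.** The method matrix in [13] is block diagonal. To keep that form when $h>0$ and $\varepsilon_-=0$, let $\tilde V_2$ be spanned by the exterior nodal vectors of $W$ and of the functions $g+X_0g$. Then $\dim\tilde V_2\le n_\Gamma+n$, and the enlarged Ritz space is again accurate.

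## 5. Lower bound for the order

The interface response of the exterior is a concave function of $\lambda$, with curvature governed by $B^*B$. The interface block of a model is affine in $\lambda$. Once the unknowns needed for the exterior resonances are accounted for, too few may remain to correct this mismatch. The resonant unknowns cannot help, because coupling them strongly enough to the interface would displace the resonances. The first lemma makes this last point quantitative.

For a real symmetric matrix $H$, let $\kappa(H,z)$ be the number of its eigenvalues in $[z,\infty)$.

**Lemma 5.1.** *Let $H,H_\pm$ be symmetric matrices with $H-H_-=\beta(H_+-H)\ge0$, where $\beta>0$. Let $z_0<z_1\le z_2$, and let $\Delta\ge0$ be integrable. Suppose that*

$$
\kappa(H_+,z)\le\kappa(H,z)+\Delta(z)\ \text{ on }[z_0,z_2],\qquad r+\kappa(H_-,z)\le\kappa(H,z)+\Delta(z)\ \text{ on }[z_0,z_1].
$$

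*Then*

$$
r\le\kappa(H_+,z_2)+\frac{1+\beta}{z_1-z_0}\int_{z_0}^{z_2}\Delta(z)\,dz .
$$

*Proof.* Put $k=\kappa(H_+,z_2)$. Compress all three matrices to the spectral subspace of $H_+$ for $(-\infty,z_2)$, and mark the compressions by primes. They have no eigenvalues in $[z_2,\infty)$. For $z\le z_2$, interlacing gives

$$
\kappa(H_+',z)=\kappa(H_+,z)-k,\qquad \kappa(H',z)\ge\kappa(H,z)-k,\qquad \kappa(H_-',z)\le\kappa(H_-,z).
$$

The function

$$
f(L)=\int_{z_0}^\infty\kappa(L,z)\,dz=\operatorname{tr}(L-z_0I)_+
$$

is convex, since it is the maximum of $\operatorname{tr}\Pi(L-z_0I)$ over orthogonal projections $\Pi$. Using also $H_-'\le H'$, we obtain

$$
\int_{z_0}^{z_1}(r-k-\Delta)\le f(H')-f(H_-')\le\beta\big(f(H_+')-f(H')\big)\le\beta\int_{z_0}^{z_2}\Delta .
$$

Rearranging proves the claim. ∎

Let $\mathcal N(\lambda)$ and $\hat{\mathcal N}(\lambda)$ count the exact and the model eigenvalues in $(0,\lambda]$. Then $\mathcal N(\lambda)$ is the largest dimension of a subspace on which $\mathcal A-\lambda\mathcal M\le0$, and likewise for the model. We call this dimension the *index* of the form. It can be computed by completing squares.

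**Lemma 5.2.** *For an accurate model and any interior system,*

$$
\mathcal N(\lambda)\le\hat{\mathcal N}\big((1+\varepsilon_+)\lambda\big)\quad(\lambda\le\Lambda),\qquad \hat{\mathcal N}\big((1-\varepsilon_-)\lambda\big)\le\mathcal N(\lambda)\quad(\lambda<\Lambda).
$$

*Proof.* The first inequality is immediate. For the second, add to the interior an uncoupled oscillator with eigenvalue $\Lambda$, which changes neither count. For $j=\mathcal N(\lambda)+1$ we then have $\lambda<\lambda_j\le\Lambda$, and so $\hat\lambda_j>(1-\varepsilon_-)\lambda$. ∎

**Theorem 5.3.** *Make the assumptions of Section 2. For each $\eta\in(0,1/2]$ there is $\varepsilon_\eta>0$, independent of $\Lambda$ and $h$, with the following property. If $\varepsilon\le\varepsilon_\eta$, then every accurate model has order*

$$
n\ge K\big((1-\eta)\Lambda\big)+J\big(2(1+\eta)\sqrt\varepsilon/\Lambda\big)-\eta Y .
$$

*Proof.* Put $\theta=\eta/20$ and $P=P_\Lambda$. Throughout, $\varepsilon$ is small in terms of $\eta$.

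An invertible change of the internal variables, depending linearly on $g$, does not alter any model eigenvalue. We may therefore assume that

$$
(\hat a-s\hat m)(g,w)=L_s(g)-2s\,\hat Bg\cdot w+(I-s\hat T)w\cdot w,
$$

where the quadratic form $L_s$ is affine in $s$ and $\hat T\ge0$ is an $n\times n$ matrix. Lemma 5.2 with $\mathcal V_1=\{0\}$ gives

$$
K(\lambda)\le\kappa\Big(\hat T,\frac1{(1+\varepsilon_+)\lambda}\Big),\qquad 0<\lambda\le\Lambda . \tag{5.1}
$$

*Step 1: interface values with large curvature.* Take the span of the right singular vectors of $B$ with singular values above $2(1+\eta)\sqrt\varepsilon/\Lambda$. Let $\mathcal G_1$ be its intersection with the subspace of Proposition 3.3 for $p=2$ and $\delta=\Lambda^{-1/2}\varepsilon^{1/5}$. Then

$$
r_1:=\dim\mathcal G_1\ge J\big(2(1+\eta)\sqrt\varepsilon/\Lambda\big)-C\varepsilon^{1/20}Y . \tag{5.2}
$$

For unit vectors $g\in\mathcal G_1$,

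$$
\Lambda\|g\|_0^2\le C\varepsilon^{2/5}\le\theta,\qquad \Lambda\|PBg\|\le\Lambda^3\|T^2Bg\|\le C\varepsilon^{6/5}\le\theta\varepsilon . \tag{5.3}
$$

For $0\le\lambda\le\Lambda$ define

$$
\Psi_\lambda(g)=\langle(I-\lambda T)^{-1}(I-P)Bg,(I-P)Bg\rangle,\qquad S_\lambda(g)=\|g\|^2-\lambda\|g\|_0^2-\lambda^2\Psi_\lambda(g),
$$

with the inverse taken on $(I-P)\mathcal H$. The form $\Psi_\lambda$ is nondecreasing in $\lambda$. For unit vectors $g\in\mathcal G_1$,

$$
\Lambda^2\Psi_\lambda(g)\ge4(1+\eta)^2\varepsilon-\theta^2\varepsilon^2\ge4(1+2\eta)\varepsilon . \tag{5.4}
$$

*Step 2: test systems.* For $0<\lambda\le\Lambda$ and $\sigma=\pm2\theta\varepsilon$, let $\mathcal V_1=\mathcal G_1$, let $\tau$ be the inclusion, and put

$$
a_1(g)=\|g\|^2-S_\lambda(g)\ge0,\qquad m_1(g)=(1+\sigma)\lambda^{-1}\|g\|^2 .
$$

Elimination of $(I-P)v$ from (2.3) shows that $\mathcal N(\lambda)$ is the index of

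$$
-\sigma\|g\|^2-2\lambda\langle PBg,v\rangle+\langle(I-\lambda T)v,v\rangle\qquad\text{on }\mathcal G_1\oplus\operatorname{range}P .
$$

By (5.3), the middle term has modulus at most $\theta\varepsilon(\|g\|^2+\|v\|^2)$. Hence

$$
\mathcal N(\lambda)\ge r_1+K\big(\lambda/(1+\varepsilon)\big)\quad(\sigma>0),\qquad \mathcal N(\lambda)\le K\big((1+\varepsilon)\lambda\big)\quad(\sigma<0). \tag{5.5}
$$

For the same interior system, $\hat{\mathcal N}(s)$ is the index of

$$
\Phi(g)-2s\,\hat Bg\cdot w+(I-s\hat T)w\cdot w, \tag{5.6}
$$

where

$$
\Phi(g)=L_s(g)-S_\lambda(g)+\big(1-(1+\sigma)s/\lambda\big)\|g\|^2 .
$$

*Step 3: the two ends of the interval.* Take $\lambda=\Lambda$, $\sigma>0$ and $s=\Lambda^+:=(1+\varepsilon_+)\Lambda$. By Lemma 5.2 and (5.5), the form (5.6) is nonpositive on a subspace of dimension $r_1+K(\Lambda/(1+\varepsilon))$. Intersecting it with $\{w=0\}$ gives a subspace $\mathcal G_2\subset\mathcal G_1$ with

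$$
r_2:=\dim\mathcal G_2\ge r_1+K\big(\Lambda/(1+\varepsilon)\big)-n, \tag{5.7}
$$

on which

$$
L_{\Lambda^+}(g)\le S_\Lambda(g)+(\varepsilon_++3\theta\varepsilon)\|g\|^2 . \tag{5.8}
$$

At the other end,

$$
L_0(g)\le(1+\varepsilon_+)\|g\|^2 . \tag{5.9}
$$

To see this, let $\|g\|=1$ and take $\mathcal V_1=\mathbb Rg$, $a_1=0$ and $m_1(g)=t\to\infty$. Then $t\lambda_1\to1$ and $t\hat\lambda_1\to L_0(g)$.

By (5.7), it remains to show that $r_2$ is small.

*Step 4: the lower half of the interval.* Let $0<s\le\Lambda/2$. Use the test system with $\lambda=s/(1-\varepsilon_-)$ and $\sigma<0$. Put $x=\lambda/\Lambda$ and $t=s/\Lambda^+$, so that $x^2\le(1-\varepsilon)x\le t\le x$.

Since $L_s=(1-t)L_0+tL_{\Lambda^+}$, the bounds (5.8), (5.9), (5.3) and (5.4) give, for unit vectors $g\in\mathcal G_2$,

$$
\begin{aligned}
\Phi(g)&\le(1-t)+tS_\Lambda(g)-S_\lambda(g)+(1+5\theta)\varepsilon\\
&\le(x-t)\Lambda\|g\|_0^2-(t-x^2)\Lambda^2\Psi_\Lambda(g)+(1+5\theta)\varepsilon\\
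&\le\varepsilon\big[1+6\theta-4(1+2\eta)(t-x^2)\big].
\end{aligned}
$$

If $s\ge\Lambda/(2+\eta)$, then $4(t-x^2)\ge1-\eta^2/4-C\varepsilon$. Also $(1+2\eta)(1-\eta^2/4)\ge1+7\eta/4$. Thus, on $\mathcal G_2$,

$$
\Phi(g)\le2\varepsilon\|g\|^2\quad\Big(0<s\le\frac\Lambda2\Big),\qquad \Phi(g)\le-\eta\varepsilon\|g\|^2\quad\Big(\frac\Lambda{2+\eta}\le s\le\frac\Lambda2\Big). \tag{5.10}
$$

Let $G=\hat B_2\hat B_2^*\ge0$, where $\hat B_2$ is the restriction of $\hat B$ to $\mathcal G_2$. Restrict (5.6) to $\mathcal G_2\oplus\mathbb R^n$ and replace $\Phi$ by either of its upper bounds in (5.10). Neither operation increases the index. Eliminating $g$ gives, in the two respective ranges of $s$,

$$
\hat{\mathcal N}(s)\ge\kappa\Big(\hat T+\frac{s}{2\varepsilon}G,\frac1s\Big),\qquad \hat{\mathcal N}(s)\ge r_2+\kappa\Big(\hat T-\frac{s}{\eta\varepsilon}G,\frac1s\Big). \tag{5.11}
$$

On the other hand, Lemma 5.2, (5.5) and (5.1) give

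$$
\hat{\mathcal N}(s)\le K\big((1+\varepsilon)\lambda\big)\le\min\Big\{K(2s),\ \kappa\Big(\hat T,\frac1{(1+3\varepsilon)s}\Big)\Big\}. \tag{5.12}
$$

The test system depends on $s$, but $\hat T$, $G$ and $r_2$ do not.

*Step 5: conclusion.* Put $z=1/s$ and

$$
z_0=\frac2\Lambda,\qquad z_1=\frac{2+\eta}\Lambda,\qquad z_2=\frac{\varepsilon^{-1/4}}\Lambda,
$$

$$
H=\hat T,\qquad H_+=\hat T+\frac{G}{2\varepsilon z_2},\qquad H_-=\hat T-\frac{G}{\eta\varepsilon z_0}.
$$

By (5.11), (5.12) and the monotonicity of eigenvalues, Lemma 5.1 applies with $r=r_2$, $\beta=\varepsilon^{-1/4}/\eta$ and

$$
\Delta(z)=\kappa\big(\hat T,z/(1+3\varepsilon)\big)-\kappa(\hat T,z).
$$

An eigenvalue $y$ of $\hat T$ contributes to $\Delta(z)$ only for $y<z\le(1+3\varepsilon)y$. Hence $\int_{z_0}^{z_2}\Delta\le3\varepsilon z_2n$. Also $\kappa(H_+,z_2)\le K(2/z_2)$ by (5.11) and (5.12). Therefore

$$
r_2\le K(2\varepsilon^{1/4}\Lambda)+6\eta^{-2}\sqrt\varepsilon\,n .
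$$

Combining this with (5.7), (5.2) and (2.1), we obtain

$$
(1+6\eta^{-2}\sqrt\varepsilon)\,n\ge K\big(\Lambda/(1+\varepsilon)\big)+J\big(2(1+\eta)\sqrt\varepsilon/\Lambda\big)-C\varepsilon^{1/20}Y .
$$

The first two terms on the right are at most $CY$, by (2.1) and (3.5). The theorem follows for small $\varepsilon$. ∎

## 6. The optimal order

Theorems 4.2 and 5.3 identify $K(\Lambda)+J(2\sqrt\varepsilon/\Lambda)$ as the quantity that governs $n_*$. We now insert the bounds for $K$ and $J$.

**Theorem 6.1.** *Make the assumptions of Section 2. There are constants $c,C,\varepsilon_0>0$, independent of $h$ and $\Lambda\ge1$, such that for $\varepsilon\le\varepsilon_0$*

$$
n_*\le C\left[\Lambda^{d/2}+(\Lambda^2/\varepsilon)^{(d-1)/4}\right].
$$

*If in addition $\varepsilon\ge C\Lambda^2h^4$, then*

$$
n_*\ge c\left[\Lambda^{d/2}+(\Lambda^2/\varepsilon)^{(d-1)/4}\right].
$$

*Proof.* The upper bound follows from Theorem 4.2 with $\eta=1/2$, together with (2.1) and (3.5).

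Under the additional hypothesis, (2.1) and Proposition 3.4 give

$$
K(\Lambda/2)+J(3\sqrt\varepsilon/\Lambda)\ge c_1Y
$$

for some $c_1>0$. When $\Lambda$ is too small for the lower bound in (2.1), the second term alone suffices. Now apply Theorem 5.3 with $\eta=\min\{1/2,c_1/2\}$. ∎

This algebraic lower bound is consistent with the exponential convergence proved in [13]. At $\varepsilon\asymp\Lambda^2h^4$ the interface term is comparable to $h^{1-d}$, which is the cost of a single uncompressed interpolation point.

## 7. Model problems

In this section $h=0$, $\mathsf A=I$ and $\rho=1$.

### 7.1. Ducts and smooth interfaces

**Theorem 7.1.** *Suppose that one of the following holds.*

- *(i) $\Omega_2=D\times(0,1)$ for a bounded Lipschitz domain $D\subset\mathbb R^{d-1}$, with $\Gamma=D\times\{0\}$ and $\Gamma_D=D\times\{1\}$.*
- *(ii) $\partial\Omega_2$ is smooth and is the disjoint union of $\Gamma$ and $\Gamma_D$, so that each is a union of boundary components.*

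*Then (1.3) holds as $\varepsilon\to0$, uniformly in $\Lambda\ge1$ and in the splitting $\varepsilon=\varepsilon_-+\varepsilon_+$. For $\varepsilon_-=0$ it also holds for the least order of an accurate Ritz model.*

*Proof.* We first compute on the half-line, at tangential frequency $\xi>0$. The static extension of unit boundary data is $g(y)=e^{-\xi y}$, with energy $\xi$. The decaying solution of $-v''+\xi^2v=g$, $v(0)=0$, is $v(y)=ye^{-\xi y}/(2\xi)$. Its energy is

$$
\int_0^\infty gv\,dy=\frac1{8\xi^3}.
$$

The ratio of the two energies is $1/(8\xi^4)$. We claim that, accordingly,

$$
J(t)\sim\frac{\omega_{d-1}|\Gamma|}{(2\pi)^{d-1}}\,(8t^2)^{-(d-1)/4}\qquad\text{as }t\to0 . \tag{7.1}
$$

In case (i), let $\xi_j^2$ be the Neumann eigenvalues of $D$. Separation of variables diagonalises $B^*B$. The calculation on $(0,1)$ differs from that on the half-line by terms exponentially small in $\xi_j$. The eigenvalues of $B^*B$ are therefore $(1+o(1))/(8\xi_j^4)$, and Weyl's law on $D$ gives (7.1).

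In case (ii), write $\|g\|^2=(\mathcal Df,f)$ and $\|Bg\|^2=(\mathcal Bf,f)$ in $L^2(\Gamma)$, where $f=g|_\Gamma$. Here $\mathcal D$ is the positive Dirichlet-to-Neumann operator. The operator $\mathcal B$ is the composition of the Poisson operator, the inverse Dirichlet Laplacian and the adjoint of the Poisson operator.

By the calculus of Boutet de Monvel [8], both are classical pseudodifferential operators on $\Gamma$. Their principal symbols are given by the half-line problem, and so equal $|\xi|$ and $1/(8|\xi|^3)$. By [17], $\mathcal D^{-1/2}$ is classical with principal symbol $|\xi|^{-1/2}$. Thus $\mathcal D^{-1/2}\mathcal B\mathcal D^{-1/2}$, which is unitarily equivalent to $B^*B$, has principal symbol $1/(8|\xi|^4)$.

Consider a nonnegative classical operator of negative order on a closed manifold of dimension $d-1$, with positive principal symbol $p$. The number of its eigenvalues above $s$ is asymptotic to $(2\pi)^{1-d}\operatorname{vol}\{(x,\xi):p(x,\xi)>s\}$ as $s\to0$ [6]. With $s=t^2$ this is (7.1).

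In both cases Weyl's law gives

$$
\big|K(t)-(2\pi)^{-d}\omega_d|\Omega_2|t^{d/2}\big|\le\eta t^{d/2}+C_\eta .
$$

As $\varepsilon\to0$, we have $\sqrt\varepsilon/\Lambda\to0$ and $Y\to\infty$ uniformly in $\Lambda\ge1$. Theorems 4.2 and 5.3 therefore place $n_*$ within $C\eta Y$ of the bracket in (1.3) for all small $\varepsilon$. The bracket is comparable to $Y$, and $\eta$ is arbitrary. For $\varepsilon_-=0$, the model of Section 4 is a Ritz model. ∎

In these geometries, the gain from leaving the Rayleigh–Ritz framework is now known exactly. Suppose the relative error must be at most $\epsilon$ in modulus. A Ritz model has $\varepsilon=\epsilon$, since its errors are nonnegative, whereas a general model has $\varepsilon=2\epsilon$. The interface term falls by the factor $2^{-(d-1)/4}$, and all of this gain is obtained by rescaling the stiffness of a Ritz model.

### 7.2. Comparison with component mode synthesis

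**Lemma 7.2.** *Consider a Ritz model with $F=0$ and an interior system with $\lambda_2\ge2\lambda_1$. If $(u,v)$ is the first eigenvector, normalised by $\mathcal A(u,v)=1$, then*

$$
\frac{\hat\lambda_1-\lambda_1}{\lambda_1}\ge\tfrac12\operatorname{dist}(v,W)^2 .
$$

*Proof.* The trial space is $\mathcal V_1\oplus W$, and its energy distance from $(u,v)$ is $e=\operatorname{dist}(v,W)$. A trial vector of unit energy therefore has squared component at most $1-e^2$ along $(u,v)$. Its mass is at most $(1-e^2)/\lambda_1+e^2/\lambda_2\le(1-e^2/2)/\lambda_1$. ∎

In the duct of Theorem 7.1(i), take $g=1-x_d$, $\mathcal V_1=\mathbb Rg$ and $a_1=0$. Fix $m_1(g)$ so large that $\lambda_1\le\min\{1,\mu_1/2\}$. Then $\lambda_2\ge\mu_1\ge2\lambda_1$, and $v$ is a nonzero multiple of $(I-\lambda_1T)^{-1}Bg$.

The coefficients of $g$ along $\sqrt2\sin(\pi jx_d)$ are $\sqrt2/(\pi j)$. By Lemma 7.2, (2.2) and (2.1), CMS of order $n$ has relative error at least

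$$
c\,\|(I-P_{\mu_n})Bg\|^2\ge c\sum_{\pi^2j^2>\mu_n}j^{-4}\ge c\,n^{-3/d}.
$$

For $d=2$, CMS is thus no better than $n^{-3/2}$, while the optimal rate is $n^{-4}$. For $d=3$ the two rates are $n^{-1}$ and $n^{-2}$.

### 7.3. Acoustic cavities in three dimensions

The test systems of Section 5 are abstract. We now show that the rate $n^{-2}$ is also forced by rigid cavities with a small opening, for Ritz models that contain the static extensions, that is, with $F=0$.

Let $d=3$. Suppose that, in some ball about the origin, $\Omega_2$ coincides with $\{x_3>0\}$ and its boundary belongs to $\Gamma$. For a point $y\in\Gamma$ near the origin, let $\Omega_1\subset\{x_3<0\}$ be a cube of volume $A\delta$ whose upper face is centred at $y$. Connect it to $\Omega_2$ through the disc of radius $\delta$ about $y$, and let all other walls of the cube and the rest of $\Gamma$ be sound-hard.

Thus $\mathcal V_1$ consists of the pairs $(u_1,g)\in H^1(\Omega_1)\times\mathcal G$ that agree on the disc, and $\tau(u_1,g)=g$. The forms $a_1$ and $m_1$ are those of the Laplacian on $\Omega_1$.

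**Proposition 7.3.** *For every Ritz model of order $n\ge1$ with $F=0$, there is such a cavity for which $\lambda_1\le1$ and $(\hat\lambda_1-\lambda_1)/\lambda_1\ge cn^{-2}$.*

*Proof.* Let $A\ge1$, and let $\delta$ be small in terms of $A$. Let $u$ be a function of unit energy on the coupled domain, with mean $\bar u$ over the cube. The scale-invariant trace inequality bounds $u-\bar u$ in $L^4$ of the upper face by a constant. Also $\|u\|_{L^4(\Gamma)}\le C$ for the exterior trace. Comparing the two on the disc, and using the Poincaré inequality, we get

$$
|\bar u|\le C\delta^{-1/2},\qquad \mathcal M(u)=A\delta\,\bar u^2+O(1),
$$

with constants independent of $A$. Hence $\lambda_1\ge c/A$. Restricting to $\bar u=0$ gives $\lambda_2\ge c$.

Let $\psi_0$ be smooth and radial, with $0\le\psi_0\le1$, equal to $1$ for $|x|\le1$ and supported in $|x|<2$. Put $\psi=1$ in the cube and $\psi=\psi_0((x-y)/\delta)$ in $\Omega_2$. Its Rayleigh quotient gives $\lambda_1\le C/A$.

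Fix $A$ large. Then $c\le\lambda_1\le\min\{1,\lambda_2/2\}$, and the first eigenfunction $u_y\ge0$ of unit energy has $\bar u_y\ge c\delta^{-1/2}$. Since $\psi$ has zero normal derivative on the flat boundary,

$$
-\int_{\Omega_2}u_y\,\Delta\psi=\int_{\Omega_2}\nabla u_y\cdot\nabla\psi\ge\lambda_1A\delta\,\bar u_y\ge c\delta^{1/2}. \tag{7.2}
$$

The function $-\Delta\psi_0$ has zero mean on the upper half-ball of radius $2$. Approximate it there in $L^2$ by a smooth, compactly supported function $\phi_0$ of zero mean. Let $\phi_y\in\mathcal H$ be $\phi_0((x-y)/\delta)$, normalised to unit energy.

Let $v_y$ be the component of $u_y$ in $\mathcal H$, so that $\langle v_y,\phi\rangle=\lambda_1\int u_y\phi$ for $\phi\in\mathcal H$. Fix the approximation $\phi_0$ close enough, independently of $\delta$. Then (7.2) and the Poincaré inequality on half-balls give

$$
\langle v_y,\phi_y\rangle\ge c\delta^2,\qquad |\langle v_y,\phi_{y'}\rangle|\le C\delta^2\|\nabla u_y\|_{L^2(\Omega_2\cap\{|x-y'|<2\delta\})}. \tag{7.3}
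$$

Let $y$ run through $r\ge c\delta^{-2}$ points at mutual distance at least $4\delta$. The $\phi_y$ are then orthonormal. Let $\Pi$ be the orthogonal projection onto their span, and $\Pi'$ the orthogonal projection onto $\Pi W$. By (7.3), $\|\Pi v_y\|\le C\delta^2$.

Since $\sum_y\|\Pi'\phi_y\|^2\le n$, some $y$ has $\|\Pi'\phi_y\|^2\le n/r$. For this $y$,

$$
c\delta^2\le\langle\Pi v_y,\phi_y\rangle\le C\delta^2\sqrt{n/r}+\|(I-\Pi')\Pi v_y\|\le C\delta^3\sqrt n+\operatorname{dist}(v_y,W).
$$

Take for $\delta$ a sufficiently small multiple of $n^{-1/2}$. Then $\operatorname{dist}(v_y,W)\ge c/n$, and Lemma 7.2 completes the proof. ∎

## 8. Conclusions

For scalar elliptic exterior systems, $\Lambda\ge1$ and small $\varepsilon\ge C\Lambda^2h^4$, a model that serves every interior system needs an order comparable to $\Lambda^{d/2}+(\Lambda^2/\varepsilon)^{(d-1)/4}$. The first term counts the exterior resonances. The second counts the interface patterns whose response is too curved in $\lambda$ to be represented by a stiffness and a mass alone. The CPI samples already contain a model of this order. In the geometries of Theorem 7.1, no symmetric stiffness and mass model improves on it even in the leading constant.

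These results concern the number of unknowns off the interface. They do not account for the precomputation or for the generally dense interface blocks. For $h>0$ and $\varepsilon\ll\Lambda^2h^4$, the upper bound remains valid but is not claimed to be sharp. A restricted family of interior systems may also admit smaller models, although Proposition 7.3 shows that cavities with a movable small opening already force the optimal rate for three-dimensional Ritz models with static extensions.
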